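# The best matrix splitting for a Metropolis–Hastings algorithm with an autoregressive proposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AR(1) proposal is determined by two choices: the Gaussian distribution to which the unadjusted process converges, and a splitting of that Gaussian's precision matrix. We fix the first choice and ask which splitting gives the Metropolis–Hastings algorithm the largest spectral gap.

Let $V$ be the variance, under the target, of the log density ratio of the two distributions. For Gaussian targets, under two conditions on this ratio, we show that the largest gap is $(\lambda_*+o(1))/V$ as $V\to\infty$, uniformly in the dimension, where $\lambda_*\approx0.304$. The optimisation covers all splittings, including those that are not symmetric or do not commute with the target precision. An explicit splitting attains the optimum, at acceptance rate $0.355$.

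The result extends to a class of non-Gaussian changes of measure. No proposal of any kind with the same limit distribution is asymptotically better by a factor of more than $1.76$.

## 1 Introduction

Let $\pi=\mathrm N(A^{-1}b,A^{-1})$ be a target distribution on $\mathbb R^d$. We study Metropolis–Hastings (MH) algorithms that obtain a proposal $y$ from the current state $x$ by solving
$$My=Nx+\beta+\nu,\qquad \nu\sim \mathrm N(0,M^T+N).\tag{1}$$
Here $\mathcal A=M-N$ and $M^T+N$ are symmetric positive definite. We call $\mathcal A=M-N$ a *splitting*, and say that it is *symmetric* if $M$ is. With $q$ the proposal density, the move is accepted with probability $\alpha(x,y)=1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}$.

Equation (1) is the AR(1) process $y=Gx+g+\Sigma^{1/2}\xi$, where $\xi\sim\mathrm N(0,I)$ and
$$G=M^{-1}N,\qquad g=(I-G)\mathcal A^{-1}\beta,\qquad \Sigma=\mathcal A^{-1}-G\mathcal A^{-1}G^T.\tag{2}$$
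The spectral radius of $G$ is less than one. Without the accept/reject step, the process converges to the *proposal limit distribution* $\pi^*=\mathrm N(\mathcal A^{-1}\beta,\mathcal A^{-1})$. Every convergent Gaussian AR(1) process with nonsingular noise has this form [1, 2].

Norton and Fox [1] computed limiting acceptance rates and jump sizes when $M$ and $N$ are functions of $A$. They recommend taking $\pi^*$ close to $\pi$ and keeping the spectral radius of $G$ well below one. However, $\pi^*$ is often imposed: it may be a prior, or the equilibrium of a discretised diffusion. Only the splitting is then left to choose. *Among all splittings of a given $\mathcal A$, which is best, and how good is it?* We measure efficiency by the spectral gap, which determines the worst integrated autocorrelation time over all square-integrable statistics.

When $\pi^*$ is a prior, a scalar $G$ gives the preconditioned Crank–Nicolson (pCN) proposal [3]. Other choices of $G$ were designed by Law [4], by Cui, Law and Marzouk [5], and by Rudolf and Sprungk [6], who make $\Sigma$ proportional to an approximate posterior covariance. Dimension-independent spectral gaps for pCN were proved in [7], with explicit bounds in [8]. More recently, [9] studies when an MH chain inherits a gap from a reversible proposal, and [10] studies autocorrelation times for autoregressive proposals built on a Laplace approximation. For random walk Metropolis, the scale [11] and shape [12] of the proposal have been optimised through diffusion limits. We know of no result that identifies the best $G$.

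The closest earlier result is due to Caracciolo, Pelissetto and Sokal [13]. Put
$$\psi=\log(\pi^*/\pi),\qquad V=\operatorname{Var}_\pi\psi .$$
They showed that if a proposal is reversible for $\pi^*$, then the autocorrelation time of $\psi$ is at least of order $V$. Using $\psi$ as a test function is their idea. We find the sharp constant for AR(1) proposals, remove the reversibility requirement, and prove that the bound is attained.

Fix $K\ge1$ and consider the conditions

- **(A1)** $\mathcal A\preceq A\preceq K\mathcal A$;
- **(A2)** $\mathrm E_\pi\psi-\inf\psi\le KV$.

Both hold, whatever the means, if $K^{-1}A\preceq\mathcal A\preceq(1-K^{-1})A$. Our main result, Corollary 3.7, is that under these conditions
$$\sup_{\mathcal A=M-N}\operatorname{Gap}=\frac{\lambda_*+o(1)}{V}\qquad\text{as }V\to\infty .$$
In its simplest form, the optimal splitting is
$$M=\frac12\mathcal A+\frac V{z_*^2}\Big(A-\frac{\delta\delta^T}{2\,\delta^TA^{-1}\delta}\Big),\qquad \delta=\beta-\mathcal AA^{-1}b,\qquad z_*\approx0.925,\tag{3}$$
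with the rank-one term omitted if $\delta=0$. To leading order, its noise covariance is a multiple of the target covariance, except that the variance is doubled in one direction. To control the far tails, we will use one such rank-one term for each dyadic band of the spectrum.

Section 2 fixes notation and gives a bound valid for every proposal. Section 3 solves the problem for Gaussian targets, and Section 4 treats changes of measure. Section 5 contains examples and Section 6 some concluding remarks. Three technical lemmas are proved in the Appendix.

## 2 Preliminary results and notation

### 2.1 Notation

An affine change of variables maps splittings to splittings, so we work in *standard coordinates*, where $A=I$ and $b=0$. Then, up to an additive constant in $\psi$,
$$\psi(x)=\tfrac12x^TRx+c^Tx,\qquad R=I-\mathcal A,\qquad c=\beta,\qquad V=\tfrac12\|R\|_F^2+|c|^2 .$$
In terms of the original data, $R=I-A^{-1/2}\mathcal AA^{-1/2}$ and $c=A^{-1/2}\delta$. When $\mathcal A$ is a function of $A$, the eigenvalues of $R$ are the numbers $r_i$ of [1]. If $\psi$ is bounded below, then $c\in\operatorname{ran}R$ and $\mathrm E_\pi\psi-\inf\psi=\frac12(\operatorname{tr}R+c^TR^+c)$, where $R^+$ is the pseudoinverse.

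Under $\mathrm E$, the state $x$ is drawn from the target and $y$ is its proposal. Write $\Delta f=f(y)-f(x)$ and $\bar\alpha=\mathrm E\alpha$. The Dirichlet form and spectral gap are
$$\mathcal E(f,h)=\tfrac12\mathrm E[\alpha\,\Delta f\,\Delta h],\qquad \mathcal E(f)=\mathcal E(f,f),\qquad \operatorname{Gap}=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$
The law of an accepted pair $(x,y)$ is symmetric. Hence, with $t_-=\max(-t,0)$,
$$\mathcal E(f)=\mathrm E[\alpha\,(\Delta f)_-^2]\le \mathrm E(\Delta f)_-^2 .\tag{4}$$

Constants $C$ may change between lines and depend at most on $K$. Limits are taken as $V\to\infty$, uniformly in $d$ and in the splitting.

We use three standard facts about a nonconstant polynomial $p$ of a standard Gaussian vector.

- If $p$ has degree $k$ and $r\ge2$, then $\|p\|_r\le(r-1)^{k/2}\|p\|_2$ (hypercontractivity [15]).
- If $p$ is quadratic, then $\mathrm P(|p|\le t\|p\|_2)\le C\sqrt t$ (Carbery–Wright [16]).
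- If $p$ is quadratic, then $\mathrm P(p>\mathrm Ep+1)\le\exp\big(-1/(C\operatorname{Var}p+C\|\nabla^2p\|)\big)$ (Bernstein's inequality).

Let $\Phi$ be the standard normal distribution function, and define
$$a_j(z)=2\int_0^\infty t^j\,\Phi'(t+z)\,dt,\qquad \lambda(z)=2z^2a_2(z).$$
If $X\sim\mathrm N(2z^2,4z^2)$, then $\mathrm E[1\wedge e^{-X}]=a_0(z)=2\Phi(-z)$ and $\mathrm EX_-^2=\lambda(z)$.

Integration by parts gives $a_2'=-2a_1$ and $a_2+za_1=a_0$, so $\lambda'=4z(2a_2-a_0)$. The ratio $a_2/a_0$ is the second moment of the density proportional to $e^{-t^2/2-zt}$ on $t>0$, and it decreases strictly from $1$ to $0$. Thus $\lambda$ has a unique maximiser $z_*$. Writing $a_*=a_0(z_*)$, we have
$$a_2(z_*)=\tfrac12a_*,\qquad \lambda_*:=\lambda(z_*)=z_*^2a_* .\tag{5}$$
Numerically, $z_*\approx0.925$, $a_*\approx0.355$ and $\lambda_*\approx0.304$.

### 2.2 A bound for every proposal

The following short extension of [13] needs neither reversibility nor a Gaussian target.

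**Theorem 2.1.** Let $\pi$ and $\pi^*$ be any positive probability densities with $0<V<\infty$. Every MH algorithm for $\pi$ whose proposal leaves $\pi^*$ invariant satisfies $\operatorname{Gap}\le0.533/V$.

*Proof.* Invariance gives
$$\mathrm Ee^{-\Delta\psi}=\iint\pi^*(x)q(x,y)e^{-\psi(y)}\,dx\,dy=1.\tag{6}$$
By symmetry of accepted pairs, $\mathrm E[\alpha\cosh\Delta\psi]\le1$. Therefore $\mathcal E(\psi)\le\max_t t^2/(2\cosh t)<0.533$. ∎

### 2.3 Symmetric splittings are Crank–Nicolson steps

The symmetric splittings are exactly those with
$$M=\tfrac12\mathcal A+2D^{-1}$$
for some positive definite $D$. Put $u=(x+y)/2$, $v=y-x$, $p=\nabla\psi(u)$ and $S=(D^{-1}+I/4)^{-1}$.

**Lemma 2.2.** For a symmetric splitting, $\alpha=1\wedge e^{-\Delta\psi}$ and $\Delta\psi=p^Tv$. In equilibrium, the conditional law of $v$ given $u$ is $\mathrm N(Sp/2,S)$.

*Proof.* Since $\mathcal Au-c=u-p$, equation (1) becomes
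$$v=-\tfrac12D(u-p)+D^{1/2}\xi',\qquad \xi'\sim\mathrm N(0,I).\tag{7}$$
Consequently $\pi(x)q(x,y)$ is a function of $u$ multiplied by $\exp(-\frac12v^TS^{-1}v+\frac12p^Tv)$. Exchanging $x$ and $y$ changes the sign of $v$. Finally, $\Delta\psi=p^Tv$ because $\psi$ is quadratic. ∎

## 3 Gaussian targets

### 3.1 Upper bounds on the spectral gap

For symmetric splittings the sharp constant holds in every dimension, with no assumption on $\mathcal A$ or $\beta$.

**Theorem 3.1.** Every symmetric splitting satisfies $V\operatorname{Gap}\le\lambda_*$. If $V\operatorname{Gap}\to\lambda_*$ along a sequence of symmetric splittings, then $\bar\alpha\to a_*$.

*Proof.* Put $z(u)=\frac12(p^TSp)^{1/2}$. By Lemma 2.2, the law of $\Delta\psi$ given $u$ is $\mathrm N(2z(u)^2,4z(u)^2)$. By (4),
$$V\operatorname{Gap}\le\mathcal E(\psi)\le\mathrm E\lambda(z(u))\le\lambda_* .$$
Asymptotic equality forces $z(u)\to z_*$ in probability, and $\bar\alpha=\mathrm Ea_0(z(u))$. ∎

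For a non-symmetric splitting, such as Gauss–Seidel, the law of $\Delta\psi$ need not have this form. We recover it asymptotically by removing the rapidly varying part of $\psi$.

**Lemma 3.2.** Assume (A1), and consider any splitting with $\mathcal E(\psi)\ge1/K$. There are a quadratic polynomial $f$ and constants $\mu$ and $\tau\ge0$ such that
$$\operatorname{Var}_\pi(f-\psi)=o(V),\qquad \mu\ge\tau^2/2,\qquad \|\Delta f-\mu-\tau\zeta\|_2=o(1),$$
where $\zeta$ is standard normal and independent of $x$.

**Theorem 3.3.** Under (A1), every splitting satisfies $V\operatorname{Gap}\le\lambda_*+o(1)$.

*Proof.* We may take $K\ge4$. If $\mathcal E(\psi)<1/K$, use $\psi$ as the test function. Otherwise take $f$ from Lemma 3.2. Then $\operatorname{Var}_\pi f=(1+o(1))V$, and (4) gives $\mathcal E(f)^{1/2}\le\lambda(\tau/2)^{1/2}+o(1)$. ∎

### 3.2 The optimal splitting

To attain these bounds, no statistic may relax more slowly than $\psi$. We first reduce the question to polynomials of bounded degree. Separating low from high frequencies is the strategy used by Diaconis, Lebeau and Michel [17] for small-step Metropolis chains in fixed dimension. Here the estimates must be uniform in $d$, and a fixed fraction of the proposals is rejected.

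Suppose $R\succeq0$. Call a symmetric splitting *$s$-small* if
$$sI\preceq D\preceq2sI,\qquad sV\le2,$$
and $s$ is below a sufficiently small absolute constant.

For $i\in\mathbb Z$, the $i$th *band* is the span of the eigenvectors of $R$ whose eigenvalues satisfy $2^i\le(1-r)/r<2^{i+1}$. Write $f=\sum_jf_j$ for the decomposition of $f\in L^2(\pi)$ into Hermite polynomials of degree $j$, so that $\|\nabla f\|_2^2=\sum_jj\|f_j\|_2^2$.

**Lemma 3.4.** For an $s$-small splitting and bounded $f$,
$$\sum_{j\ge1}\min(sj,1)\|f_j\|_2^2\le C\mathcal E(f)+Ce^{-1/(Cs)}\|f\|_\infty^2 .$$
Suppose also that (A1) holds, that $D$ maps each band into itself, and that $s(\mathrm E_\pi\psi-\inf\psi)\le2K$. Then the last term may be omitted, and the acceptance probability from every state is at least $1/C$.

The next lemma compares the chain with the AR(1) process that is reversible for $\pi$ and has the same $D$. Under $\mathrm E^\circ$, let $x\sim\pi$ and
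$$y=Hx+(I-H^2)^{1/2}\xi,\qquad H=(I-D/4)(I+D/4)^{-1}.$$
Let $q^\circ$ be the corresponding transition density.

**Lemma 3.5.** Consider an $s$-small splitting, with all norms taken under $\mathrm E^\circ$.

(i) We have $\|\Delta f\|_2^2\le2s\|\nabla f\|_2^2$. If $f$ is a polynomial of degree at most $1/(2s)$, then
$$\|\Delta f-\xi^TD^{1/2}\nabla f(x)\|_2^2\le Cs^2\sum_jj^2\|f_j\|_2^2 .$$

(ii) We have $q/q^\circ=e^{\ell+\Delta\psi/2}$, where $\ell$ is a quadratic polynomial in $u$. With $\sigma^2=\mathrm E_\pi|D^{1/2}\nabla\psi|^2$, the polynomials
$$\ell+\sigma^2/8,\qquad |D^{1/2}\nabla\psi(x)|^2-\sigma^2,\qquad \Delta\psi-\xi^TD^{1/2}\nabla\psi(x)$$
all have $L^2$ norm $O(\sqrt s)$.

Now let $\Pi$ be an orthogonal projection with $\Pi c=c$, and choose
$$D=s(I+\Pi),\qquad s=2z_*^2/V.\tag{8}$$

**Theorem 3.6.**

(a) Suppose $\mathcal A\preceq A$, and let $\Pi$ project onto the span of $c$, so that (8) is the splitting (3). Then, uniformly over bounded $f$,
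$$(\lambda_*-o(1))\operatorname{Var}_\pi f\le V\mathcal E(f)+e^{-V/C}\|f\|_\infty^2 .$$

(b) Suppose (A1) and (A2), and let $\Pi$ project onto the span of the components of $c$ in the different bands. Then $V\operatorname{Gap}\ge\lambda_*-o(1)$.

In both cases $\bar\alpha\to a_*$.

*Proof.* In both cases $\|R\Pi\|_F\le C$. In (b), this holds because $\Pi$ has rank at most one on each band, $\|R\|\le\min(1,2^{-i})$ on band $i$, and the band is trivial unless $2^{i+1}>1/K$. Hence
$$\sigma^2=s\|R\|_F^2+s\|R\Pi\|_F^2+2s|c|^2=4z_*^2+O(s).$$

*Accepted pairs.* By Lemma 3.5(ii),
$$\mathcal E(f,h)=\tfrac12\mathrm E^\circ[W\,\Delta f\,\Delta h],\qquad W=e^{\ell-|\Delta\psi|/2}.$$
Define
$$\gamma=\frac{D^{1/2}\nabla\psi(x)}{2z_*},\qquad \theta=\frac\gamma{|\gamma|},\qquad W_0=e^{-z_*|\theta^T\xi|-z_*^2/2}.$$
Hypercontractivity and the exponential series give $\|e^p-1\|_4\le C\|p\|_2$ for a quadratic $p$ of sufficiently small norm. Lemma 3.5(ii) therefore yields
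$$\big\||\gamma|^2-1\big\|_4+\|W-W_0\|_4=O(\sqrt s).\tag{9}$$
Gaussian integration and (5) give
$$\mathrm E^\circ[W_0\mid x]=a_*,\qquad \mathrm E^\circ[\xi W_0\mid x]=0,\qquad \mathrm E^\circ[\xi\xi^TW_0\mid x]=a_*\big(I-\tfrac12\theta\theta^T\big).\tag{10}$$
In particular, $\bar\alpha=\mathrm E^\circ W\to a_*$.

*Reduction to bounded degree.* Bounded functions are dense in $L^2(\pi)$, so in both cases take $f$ bounded, with mean zero and variance one. There is nothing to prove unless $V\mathcal E(f)\le1$ and, in case (a), $\|f\|_\infty^2\le e^{V/C}$. If this last constant is large enough, Lemma 3.4 gives
$$\sum_j\min(j,1/s)\|f_j\|_2^2\le C .$$

Fix a positive integer $k_0$. Some $k\in[k_0,2k_0]$ satisfies $\|\nabla(f_{k+1}+f_{k+2})\|_2^2\le C/k_0$. Put
$$h=\sum_{j\le k}f_j,\qquad F=\sum_{j\le s^{-1/2}}f_j .$$
Then $\|h\|_2^2\ge1-C/k_0$, $\|\nabla F\|_2\le C$ and $\|f-F\|_2=o(1)$. For the rest of the proof, $O$ and $o$ terms may depend on $k_0$, but $C$ does not.

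Since $\|\Delta h\|_4=O(\sqrt s)$, estimate (9) and Lemma 3.5(i) imply
$$\|W\Delta h-W_0\,\xi^TD^{1/2}\nabla h\|_2=O(s).\tag{11}$$
By symmetry, $\mathcal E(f-F,h)=-\mathrm E^\circ[(f-F)(x)\,W\Delta h]$. This is $o(s)$ by (10) and (11).

Lemma 3.5(i) also gives $\Delta F=\xi^TD^{1/2}\nabla F+o(\sqrt s)$ in $L^2$. Thus $\mathcal E(F,h)=\mathcal D(F,h)+o(s)$, and likewise for $\mathcal E(h,h)$, where
$$\mathcal D(F,h)=\frac{a_*}2\,\mathrm E_\pi\Big[\nabla F^TD^{1/2}\big(I-\tfrac12\theta\theta^T\big)D^{1/2}\nabla h\Big].$$
It follows that
$$\mathcal E(f)\ge2\mathcal E(f,h)-\mathcal E(h)=\mathcal D(h,h)+2\mathcal D(F-h,h)+o(s).\tag{12}$$

Degrees $k+1$ and $k+2$ contribute at most $Cs/\sqrt{k_0}$ to $|\mathcal D(F-h,h)|$. For the higher degrees, replace $\theta\theta^T$ by $\gamma\gamma^T$, which costs $o(s)$ by (9). The contribution then vanishes by Hermite orthogonality, because $\gamma\gamma^TD^{1/2}\nabla h$ has degree at most $k+1$.

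*The form $\mathcal D$.* Write $h=w^Tx+\tilde h$, where $w=(I-\Pi)\mathrm E_\pi\nabla h$. In an eigenbasis of $\Pi$, each Hermite product in $\tilde h$ either has degree at least two or is linear in a direction where $D=2s$. Therefore
$$\|D^{1/2}\nabla h\|_2^2=s|w|^2+\|D^{1/2}\nabla\tilde h\|_2^2,\qquad \|D^{1/2}\nabla\tilde h\|_2^2\ge2s\|\tilde h\|_2^2 .$$
As $w^Tc=0$, we have $\gamma^TD^{1/2}w=s\,w^TRx/(2z_*)$. With (9), this gives $\|\theta^TD^{1/2}w\|_2=O(s)$. Hence
$$\mathcal D(h,h)\ge\frac{a_*}2\Big(s|w|^2+\tfrac12\|D^{1/2}\nabla\tilde h\|_2^2\Big)-o(s)\ge\frac{a_*s}2\|h\|_2^2-o(s).$$
Since $a_*s/2=\lambda_*/V$, inequality (12) gives $V\mathcal E(f)\ge\lambda_*-C/\sqrt{k_0}-o(1)$. Now let $k_0\to\infty$. ∎

The last step explains (8). Doubling the variance along $c$ makes the linear and quadratic parts of $\psi$ relax at the same rate. The identity $a_2=a_0/2$, which holds exactly at the maximiser of $\lambda$, says that the remaining linear statistics also relax at that rate.

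Theorems 2.1, 3.3 and 3.6 together answer our question.

**Corollary 3.7.** Under (A1) and (A2), the supremum of the spectral gap over all splittings of $\mathcal A$ is $(\lambda_*+o(1))/V$. For large $V$, no proposal leaving $\pi^*$ invariant has a gap more than $1.76$ times that of the splitting in Theorem 3.6(b).

## 4 Non-Gaussian targets

Now let the target be $\pi_\phi\propto e^{-\phi}\pi$, with $|\phi|\le K$. We keep $\psi$ and $V$ for the Gaussian reference $\pi$, and put $V_\phi=\operatorname{Var}_{\pi_\phi}\log(\pi^*/\pi_\phi)$.

The density $\pi_\phi/\pi$ lies between $e^{-2K}$ and $e^{2K}$. Variances and Dirichlet forms for the two targets therefore agree within these factors, and $V_\phi$ has the same order as $V$.

**Theorem 4.1.** Under (A1), every splitting satisfies $V_\phi\operatorname{Gap}\le\lambda_*+o(1)$ for the target $\pi_\phi$.

*Proof.* If $V_\phi\operatorname{Gap}\ge\lambda_*$, the comparison above gives $\mathcal E(\psi)\ge1/C$ for the Gaussian target. Take $f$ from Lemma 3.2, enlarging $K$ if necessary. Then $\operatorname{Var}_{\pi_\phi}f=(1+o(1))V_\phi$.

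Since $\zeta$ is independent of $x$, it remains standard normal when $x\sim\pi_\phi$. The remainder in Lemma 3.2 stays $o(1)$ in $L^2$, so (4) gives the result. ∎

The bound is attained when $\phi$ depends on modes that carry a small share of the mismatch.

**Theorem 4.2.** Consider a sequence of problems satisfying (A1), (A2) and $|\phi|\le K$. In standard coordinates, let $\mathbb R^d=X_0\oplus X_1$ be an orthogonal $R$-invariant decomposition, with $\psi=\psi_0+\psi_1$ accordingly. Suppose that $\phi$ depends only on the $X_0$ component, and that
$$\mathrm E_\pi\psi_0-\inf\psi_0+\mathrm E_\pi|\nabla\phi|^2=o(V).$$
Then the supremum of the gap for $\pi_\phi$ over all splittings is $(\lambda_*+o(1))/V$.

*Proof.* We have $\operatorname{Var}_\pi\psi_0\le2(\mathrm E_\pi\psi_0-\inf\psi_0)=o(V)$. The two components are independent under $\pi_\phi$, so $V_\phi=(1+o(1))V$. Theorem 4.1 gives the upper bound.

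For the lower bound, use the splitting of Theorem 3.6(b) on $X_1$. Its own MH chain has gap $\gamma_1=(\lambda_*+o(1))/V$ and accepts with probability at least $1/C$ from every state.

On $X_0$ use $D=s_0I$, where
$$s_0V\to\infty,\qquad s_0\big(1+\mathrm E_\pi\psi_0-\inf\psi_0+\mathrm E_\pi|\nabla\phi|^2\big)\to0 .$$
By Lemma 3.4 and comparison, the MH chain for the $X_0$ marginal of $\pi_\phi$ has gap $\gamma_0\ge s_0/C$. Thus $\gamma_0/\gamma_1\to\infty$. By Lemma 3.5, $\ell$, $\Delta\psi_0$ and $\Delta\phi$ tend to zero in probability under $\mathrm E^\circ$. The acceptance rate of this chain therefore satisfies
$$\bar\alpha_0=\frac{\mathrm E^\circ\big[e^\ell\min\big(e^{\Delta\psi_0/2-\phi(x)},\,e^{-\Delta\psi_0/2-\phi(y)}\big)\big]}{\mathrm E_\pi e^{-\phi}}\to1 .$$

For each of the two chains define $T_ih(x)=\mathrm E[\alpha_ih(y)\mid x]$, $t_i=T_i1$ and $L_i=t_i-T_i$.

The operator $T_0$ is positive semidefinite, by a standard argument (compare [18]). The proposal operator $Q$ on $X_0$ is a Mehler operator with nonnegative eigenvalues. If $w$ is the density of the target relative to the proposal limit on $X_0$, then
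$$\langle h,T_0h\rangle=\int_0^\infty\langle h1_{w>t},\,Q(h1_{w>t})\rangle_{\pi^*}\,dt\ge0 .$$

The product proposal is accepted with probability at least $\alpha_0\alpha_1$. Its Dirichlet form therefore dominates that of
$$t_0\otimes t_1-T_0\otimes T_1=L_0\otimes t_1+T_0\otimes L_1\succeq C^{-1}L_0\otimes I+\gamma_1T_0\otimes P,$$
where $P$ subtracts the mean over $X_1$.

On functions of $X_0$ alone, the right side has gap $\gamma_0/C$. On their orthogonal complement it acts, in the $X_0$ variable, as $(C^{-1}-\gamma_1)L_0+\gamma_1t_0$. For fixed $\epsilon\in(0,1)$ and $h$ with mean $\bar h$,
$$\langle h,t_0h\rangle\ge(1-\epsilon)\bar\alpha_0\bar h^2-\epsilon^{-1}\operatorname{Var}h .$$
Because $\gamma_0/\gamma_1\to\infty$, that operator is eventually at least $(1-\epsilon)\bar\alpha_0\gamma_1I$. Let $\epsilon\to0$. ∎

## 5 Examples

### 5.1 $L$-step Langevin methods and Hybrid Monte Carlo

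The simplified Langevin proposal with time step $h$ has $\mathcal A=(I-hA/4)A$ and the same mean as the Gaussian target [1]. Thus $V=h^2\operatorname{tr}(A^2)/32$. Taking $L$ steps before the accept/reject test gives another symmetric splitting of the same $\mathcal A$. By Theorem 3.1,
$$\operatorname{Gap}\le\frac{32\lambda_*}{h^2\operatorname{tr}(A^2)}$$
for every stable $h$, every dimension and every $L$. The test function does not depend on $L$, so the bound also holds when $L$ is drawn at random, independently of the state.

For Hybrid Monte Carlo with unit mass matrix, $\mathcal A=(I-h^2A/4)A$ [1]. Whenever the proposal covariance is nonsingular, the same bound holds with $h^4$ in place of $h^2$.

### 5.2 Proposals that preserve a prior

If $\pi^*$ is a prior and $\pi$ a Gaussian posterior, then $V$ is the posterior variance of the log-likelihood. When the means agree, $\Pi=0$, and (8) gives the covariance matching of [6] to leading order.

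When the means differ, covariance matching can be strictly suboptimal. Take $A=I$, $\mathcal A=I/2$ and $|c|^2=d/4$, so that $V=3d/8$. Here pCN and all splittings that are functions of $A$ have scalar $D$.

Suppose that such splittings achieved $V\operatorname{Gap}\to\lambda_*$ along a sequence $d\to\infty$. By the proof of Theorem 3.1, $S|p|^2\to4z_*^2$ in probability. By Lemma 2.2, $u'=u-Sp/4$ has law $\mathrm N(0,(1-S/4)I)$, and
$$p=\frac{u'/2+c}{1-S/8}.$$
Hence $S=O(1/d)$, and then $Sd/2\to4z_*^2$.

For $f=\psi+c^Tx$ we have $\Delta f=(p+c)^Tv$. Moreover, $|p+c|^2/d\to5/4$ and $(p+c)^Tp/d\to3/4$. Integrating over $v$ given $u$, as in (10),
$$\mathcal E(f)\to\frac{a_*}2\cdot4z_*^2\Big(\frac52-\frac12\cdot\frac94\Big)=\frac{11}4\lambda_*,\qquad \operatorname{Var}_\pi f=3V .$$
This gives $V\operatorname{Gap}\le\frac{11}{12}\lambda_*+o(1)$, a contradiction. Restricting $M$ and $N$ to functions of $A$ can therefore exclude every asymptotically optimal splitting.

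## 6 Concluding remarks

Under (A1) and (A2), the single number $V$ determines asymptotically the best spectral gap available from a given proposal limit distribution. Non-symmetric splittings bring no asymptotic gain. Every eigenvalue of the optimal $G$ in (8) lies within $O(1/V)$ of one, so the best MH proposal is a very slow sampler of its own limit distribution.

We have compared iterations and have not counted their cost. Solving with the optimal $M$ involves $A$, so the result is best read as a benchmark for cheaper splittings. We do not know whether Theorem 3.3 holds without (A1), nor the optimal splitting when the target is non-Gaussian in a positive fraction of all directions.

## Appendix: Proofs

### A.1 Proof of Lemma 3.2

*Preliminary bounds.* By (6), $\mathrm E(\Delta\psi)_-^4\le24$ and $\mathrm P(\Delta\psi<-t)\le e^{-t}$. By (4) and Cauchy–Schwarz, $\mathrm E[\alpha;\Delta\psi<0]\ge1/(24K^2)$. Thus $\bar\alpha\ge1/C$ and $\mathrm P(|\Delta\psi|\le C)\ge1/C$. The Carbery–Wright inequality gives $\|\Delta\psi\|_2\le C$.

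*Conditioning on acceptance.* Given acceptance, $(x,\xi)$ has density at most $1/\bar\alpha$ relative to the standard Gaussian. Let $(x_0,\xi_0)$ be its conditional mean and $\Theta$ its conditional covariance.

Conditioning changes the mean of any function by at most $\bar\alpha^{-1/2}$ standard deviations. Applied to linear and quadratic functions, this gives
$$|x_0|+|\xi_0|+\|\Theta-I\|_F\le C.$$
Each unit linear functional has conditional density at most $C$, so also $\Theta\succeq I/C$.

Accepted pairs are symmetric, so $y$ too has conditional mean $x_0$. Hence
$$y-x_0=G(x-x_0)+\Sigma^{1/2}(\xi-\xi_0).\tag{13}$$
Symmetry also shows that $x$ and $y$ have equal conditional covariances and a symmetric cross-covariance. Make a linear change of variables so that these become $I$ and $J=\operatorname{diag}(h_i)$, where $|h_i|<1$. Rotate $\xi$ so that the noise is still $\Sigma^{1/2}\xi$.

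This change and its inverse have norm at most $C$. In the new coordinates $\pi=\mathrm N(0,\Gamma)$, with $\Gamma^{-1}=\mathcal A+R$ and $R\succeq0$. The matrices $\Gamma^{\pm1}$, $\mathcal A^{\pm1}$ and $R$ have norm at most $C$.

Let $E$ be the conditional cross-covariance of $\xi$ and $x$. Linear regression of $\xi$ on $x$, under the conditional law, gives
$$G=J-\Sigma^{1/2}E,\qquad \|E\|_F\le C,\qquad C^{-1}(I-J^2)\preceq\Sigma\preceq C(I-J^2).\tag{14}$$

For symmetric $T$, define
$$q_T(x,\xi)=\tfrac12(Gx+\Sigma^{1/2}\xi)^TT(Gx+\Sigma^{1/2}\xi)-\tfrac12x^TTx .$$
The homogeneous quadratic part of $\Delta\psi$ is $q_R$, so $\operatorname{Var}q_R\le C$. Its variance is comparable under the centred Gaussian having the conditional covariance. Evaluating that variance gives
$$\sum_{i,j}R_{ij}^2(1-h_ih_j)\le C.\tag{15}$$

*The quadratic part of $f$.* For small $\epsilon$, let $\Pi_\pm$ project onto the coordinates with $\pm h_i>1-\epsilon$. Set
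$$T=\Pi_+R\Pi_++\Pi_-R\Pi_-\succeq0.$$
Entries retained from $R$ have $1-h_ih_j\le2\epsilon$, and discarded entries have $1-h_ih_j\ge\epsilon$. By (15), the sum of $\epsilon\|R-T\|_F^2$ over dyadic $\epsilon$ is at most $C$. We can therefore choose $\epsilon\in[V^{-1/2},V^{-1/4}]$ with
$$\epsilon\|R-T\|_F^2\le C/\log V.\tag{16}$$

By (14) and (15), $\|\Sigma^{1/2}T\|_F\le C$, while $\|\Sigma^{1/2}(\Pi_++\Pi_-)\|$ and $\|JTJ-T\|_F$ are at most $C\sqrt\epsilon$. Write
$$q_T=\tfrac12x^TYx+\xi^TBx+\tfrac12\xi^TZ\xi,$$
where $Y=G^TTG-T$, $B=\Sigma^{1/2}TG$ and $Z=\Sigma^{1/2}T\Sigma^{1/2}$. Using (14) again,
$$\|Y\|_F+\|Z\|_F+\|B\|\le C\sqrt\epsilon,\qquad \|B\|_F\le C.\tag{17}$$

Gaussian integration gives
$$2\log\mathrm E[e^{-q_T}\mid x]=x^TY'x-\log\det(I+Z),\qquad Y'=B^T(I+Z)^{-1}B-Y,$$
and $\|Y'\|_F\le C\sqrt\epsilon$ by (17).

The recursion $x\mapsto Gx+\Sigma^{1/2}\xi$ preserves $\mathrm N(0,\mathcal A^{-1})$. As in (6), $e^{-q_T}$ therefore has mean one when $x\sim\mathrm N(0,(\mathcal A+T)^{-1})$. By Jensen's inequality,
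$$\operatorname{tr}\big(Y'(\mathcal A+T)^{-1}\big)\le\log\det(I+Z)\le\operatorname{tr}Z .$$
Since $\|(\mathcal A+T)^{-1}-\Gamma\|_F\le C\|R-T\|_F$, estimate (16) lets us replace $(\mathcal A+T)^{-1}$ by $\Gamma$ at a cost of $o(1)$. With $\mu_2=\mathrm Eq_T$ and $\tau_2^2=\mathrm E|Bx|^2$, this yields
$$\mu_2\ge\tau_2^2/2-o(1).\tag{18}$$

*The linear part of $f$.* Define $t$ and $e$ by
$$e=(I-G^T)t=\epsilon(c-t).$$
This is possible because the spectral radius of $G$ is less than one. Put $\mu_1=t^Tg$ and $\tau_1^2=t^T\Sigma t$, so that
$$t^T(y-x)=\mu_1-e^Tx+t^T\Sigma^{1/2}\xi.$$
By (2), $\mu_1=e^T\mathcal A^{-1}c$ and $\tau_1^2=2e^T\mathcal A^{-1}t-e^T\mathcal A^{-1}e$. Thus
$$\mu_1\ge\tau_1^2/2+|e|^2/(C\epsilon).\tag{19}$$
On the other hand, (13) gives $\mu_1=e^Tx_0-t^T\Sigma^{1/2}\xi_0\le C(|e|+\tau_1)$. It follows that $\tau_1\le C$, $|e|\le C\sqrt\epsilon$ and $|c-t|^2\le C/\epsilon$.

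*Conclusion.* Let
$$f(x)=\tfrac12(x-x_0)^TT(x-x_0)+t^Tx.$$
Then $\operatorname{Var}_\pi(f-\psi)\le C/\epsilon=o(V)$. By (13) and (17), in $L^2$,
$$\Delta f=q_T(x-x_0,\xi-\xi_0)+t^T(y-x)=\mu_1+\mu_2+\xi^T(Bx+\Sigma^{1/2}t)+O(\sqrt\epsilon).$$
Write $\xi^T(Bx+\Sigma^{1/2}t)=|Bx+\Sigma^{1/2}t|\,\zeta$, where $\zeta$ is standard normal and independent of $x$.

The factor multiplying $\zeta$ has mean square $\tau^2=\tau_1^2+\tau_2^2$ and Lipschitz constant $O(\sqrt\epsilon)$. By the Gaussian Poincaré inequality, it equals $\tau+O(\sqrt\epsilon)$ in $L^2$. In view of (18) and (19), we may take $\mu=\max(\mu_1+\mu_2,\tau^2/2)$. ∎

### A.2 Proof of Lemma 3.4

Put $B=M^{-1}$. Then $sI/3\preceq B\preceq sI$, $G=I-B\mathcal A$ and $\Sigma=2B-B\mathcal AB$. In particular, $sI/3\preceq\Sigma\preceq2sI$.

Let $\bar y=x-B(\mathcal Ax-c)$ be the proposal mean. Set $n=\Sigma^{1/2}\nabla\psi(\bar y)$ and $Z=\Sigma^{1/2}R\Sigma^{1/2}$, so that $\|Z\|_F^2\le Cs$. Then
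$$\Delta\psi=m(x)+n^T\xi+\tfrac12(\xi^TZ\xi-\operatorname{tr}Z),\qquad m(x)=\psi(\bar y)-\psi(x)+\tfrac12\operatorname{tr}Z .$$

*Smoothing.* Define
$$\eta(x,y)=\frac{\Delta\psi-m(x)-1}{\sqrt{1+|n|^2}},\qquad \kappa=\chi(\eta).$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,-\frac14]$ and to $0$ on $[0,\infty)$. Chebyshev's inequality gives $\mathrm E[\kappa\mid x]\ge\Phi(-1)-O(s)\ge1/10$ for every $x$.

Differentiate in $x$ along a unit vector $e$, keeping $y$ fixed. We have $\partial_e\xi=-\Sigma^{-1/2}Ge$, of length $O(s^{-1/2})$, and $\partial_en=\Sigma^{1/2}RGe$, of length $O(s^{1/2})$. Consequently $\partial_e\eta$ and $\partial_e\log q$ have conditional $L^2$ norms $O(s^{-1/2})$, uniformly in $x$. The same holds for $\partial_e(q\kappa)/q$, which vanishes when $\eta>0$.

Let
$$\bar f(x)=\frac{\mathrm E[f(y)\kappa\mid x]}{\mathrm E[\kappa\mid x]},\qquad\text{so that}\qquad \partial_e\bar f=\frac{\mathrm E\big[(f(y)-\bar f(x))\,\partial_e(q\kappa)/q\;\big|\;x\big]}{\mathrm E[\kappa\mid x]}.$$
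By Cauchy–Schwarz,
$$|f-\bar f|^2+s|\nabla\bar f|^2\le C\,\mathrm E[(\Delta f)^2;\eta\le0\mid x].$$
Let $m_0\ge0$. If $m(x)\le m_0$, then $\alpha\ge e^{-1-m_0}$ on $\{\eta\le0\}$. Integrating over $x$ gives
$$\sum_j\min(sj,1)\|f_j\|_2^2\le2\|f-\bar f\|_2^2+2s\|\nabla\bar f\|_2^2\le Ce^{m_0}\mathcal E(f)+C\|f\|_\infty^2\,\pi(m>m_0).$$

*The general case.* The polynomial $m$ is quadratic. Its Hessian has operator norm $O(s)$ and Frobenius norm $O(s\|R\|_F)$, and its linear coefficient has length $O(s|c|)$. Hence $\operatorname{Var}m=O(s)$. Also
$$\mathrm Em=\operatorname{tr}(RBR)+c^TBc-\tfrac12\operatorname{tr}(RBR\mathcal AB)+\tfrac12c^TBRBc=O(1).$$
With $m_0=|\mathrm Em|+1$, Bernstein's inequality gives $\pi(m>m_0)\le e^{-1/(Cs)}$. This proves the first claim.

*The banded case.* Both remaining claims follow once we show $\sup m\le C$. Let $u=(x+\bar y)/2$ and $p=\nabla\psi(u)$. By (7),
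$$\psi(\bar y)-\psi(x)=-\tfrac12p^TD(\mathcal Au-c).$$
This splits into contributions from the bands, since $p$ has no component in $\ker R$.

On band $i$ we have $\mathcal Au-c=\mathcal AR^{-1}p-R^{-1}c$ and $\|\mathcal AR^{-1}-\frac32\,2^iI\|\le2^{i-1}$. For the components in that band,
$$p^TD(\mathcal Au-c)\ge2^{i-1}s|p|^2-2s|p||R^{-1}c|\ge-2^{1-i}s|R^{-1}c|^2\ge-4Ks\,c^TR^{-1}c .$$
Summing over the bands gives
$$m\le2Ks\,c^TR^+c+s\operatorname{tr}R\le4Ks(\mathrm E_\pi\psi-\inf\psi)\le8K^2 .\qquad∎$$

### A.3 Proof of Lemma 3.5

(i) Diagonalise $D$, with eigenvalues $D_i$ and corresponding eigenvalues $H_i$ of $H$. Let $f$ be the normalised Hermite product with multi-index $\omega$, and put $t=\sum_i\omega_iD_i\le2s|\omega|$. Mehler's formula gives $\|\Delta f\|_2^2=2(1-H^\omega)\le t$.

Gaussian integration by parts gives
$$\|\Delta f-\xi^TD^{1/2}\nabla f\|_2^2=2(1-H^\omega)-2\sum_i\frac{\omega_iD_i}{1+D_i/4}H^{\omega-e_i}+t .$$
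For $t\le1$, the three terms are $t+O(t^2)$, $-2t+O(t^2)$ and $t$. The same calculation shows that cross terms between distinct multi-indices vanish. Summing proves (i).

(ii) Compare the density of (7) with the case $\psi=0$. This gives $q/q^\circ=e^{\ell+p^Tv/2}$, where
$$\ell=\log\det(I-SR/4)+\tfrac14p^TDu-\tfrac18p^TDp .$$
Under $\mathrm E^\circ$, the midpoint $u$ has law $\mathrm N(0,(I+D/4)^{-1})$. Therefore
$$\mathrm E^\circ p^TDu=\operatorname{tr}(SR),\qquad \mathrm E^\circ p^TDp=\sigma^2+O(s).$$
Moreover, $\log\det(I-SR/4)=-\frac14\operatorname{tr}(SR)+O(s^2V)$.

Since $\|R\|\le1$, each of $p^TDu$, $p^TDp$ and $|D^{1/2}\nabla\psi(x)|^2$ has variance $O(s^2V)=O(s)$. This proves the first two estimates. The third is (i) applied to $\psi$. ∎
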